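# Unary Circumscription in the Guarded Fragment: The Exact Height of the Tower

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz and Manière proved that reasoning in the guarded fragment GF is Tower-complete under circumscription of unary predicates. We determine the exact complexity for every individual circumscription pattern that minimizes or fixes finitely many unary predicates and minimizes at least one. To such a pattern we assign a combinatorial parameter $h$, its height. Consequence is complete for $h\text{-Exp}^{\text{NExp}}$, and so is answering atomic queries or unions of conjunctive queries in combined complexity. In data complexity, querying is complete for $(h-2)\text{-Exp}^{\text{NExp}}$. With $m$ minimized and $f$ fixed predicates, the height is $2^{m+f}$ if there are no preferences and $(m+1)2^f$ if the preferences form a linear order. Adding preferences never increases it. For patterns without preferences, the lower bounds for querying already hold for guarded existential rules. When the pattern is part of the input, Tower-hardness thus needs neither preferences nor fixed predicates. In contrast, consequence with one minimized and no fixed predicate is elementary.

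## 1 Introduction

Circumscription formalizes default assumptions by restricting attention to models in which selected predicates are as small as possible. A circumscription pattern says which predicates are minimized, which are fixed and which may vary, and it may give some minimized predicates preference over others. In description logics, a standard way to retain decidability is to minimize and fix only unary predicates (Bonatti, Lutz, and Wolter 2009; Lutz, Manière, and Nolte 2023). We make this restriction throughout. Without it, even $\mathcal{EL}$ becomes undecidable (Di Stefano et al. 2025).

Lutz and Manière (2024) took this approach to the guarded fragment GF and showed that consequence and querying are Tower-complete. For any single pattern, however, their bounds are far apart. Their models have size bounded by a tower of exponentials of height $4^{s+4}$, where $s$ counts the minimized predicates, the fixed predicates and the constants in equality atoms. Their lower bound spends $2k+2$ minimized predicates on $k$-Exp-hardness in data complexity, and it relies on a linear preference order. For a single minimized predicate they prove Exp-hardness in data complexity. They leave open the complexity of consequence with one minimized predicate, and with several but no preferences. These are instances of a more general question: *How does the complexity of circumscribed GF depend on the pattern?*

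We answer it for every pattern with finitely many minimized and fixed predicates, at least one of them minimized. We define the *height* $h$ of the pattern and show that consequence is complete for $h\text{-Exp}^{\text{NExp}}$, that is, for $h$-fold exponential time with an NExp oracle. The same holds for the combined complexity of atomic queries (AQs) and of unions of conjunctive queries (UCQs). Their data complexity is exactly two exponentials lower. For $m$ minimized and $f$ fixed predicates, this gives in particular the following completeness results.

| Pattern | Consequence, combined complexity | Data complexity |
|---|---|---|
| $m=1$, $f=0$ | $2\text{-Exp}^{\text{NExp}}$ | $\text{P}^{\text{NExp}}$ |
| no preferences | $2^{m+f}\text{-Exp}^{\text{NExp}}$ | $(2^{m+f}-2)\text{-Exp}^{\text{NExp}}$ |
| linear preferences | $((m+1)2^f)\text{-Exp}^{\text{NExp}}$ | $((m+1)2^f-2)\text{-Exp}^{\text{NExp}}$ |

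Preferences are therefore not the cause of the non-elementary complexity. In GF they can only lower the worst-case complexity of a pattern.

For patterns without preferences, we prove the lower bounds for querying also for guarded existential rules. When the pattern is part of the input, AQ-querying with such rules is then Tower-complete without preferences and without fixed predicates. It is also Tower-complete with a single minimized predicate if any number of predicates may be fixed.

We use several techniques of Lutz and Manière (2024): cloning elements, growing a protected part of a model by repeatedly raising a threshold, stacking counters, propagating guards along a successor relation, and reporting errors at a constant. The new step in the upper bound shows that every round of the threshold argument contributes to the height. The lower bound has three new ingredients. A minimized flag that can be dropped in the presence of a spare element replaces the preference order. The size of the last counter encodes the oracle answers of a computation, in a way that tolerates a few extra elements. Finally, disjunction is simulated by rules without preferences and without additional minimized predicates.

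## 2 Preliminaries

We use first-order logic (FO) with equality and constants, but without function symbols. Predicates may be nullary. In GF, all quantifiers have the form $\exists\bar y(\alpha\wedge\xi)$ or $\forall\bar y(\alpha\to\xi)$, where the *guard* $\alpha$ is a relational or equality atom that contains $\bar y$ and all free variables of $\xi$. Atoms may contain constants. Structures $\mathfrak A,\mathfrak B$ have universes $A,B$.

**Circumscription.** A *pattern* $\mathsf{CP}=(\prec,\mathsf M,\mathsf F,\mathsf V)$ partitions the unary predicates into minimized, fixed and varying ones, with $\prec$ a strict partial order on $\mathsf M$. We always assume that $\Sigma=\mathsf M\cup\mathsf F$ is finite and that $\mathsf M\ne\emptyset$. (For $\mathsf M=\emptyset$, reasoning is classical.) For structures with the same universe and the same interpretation of constants, $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ means:

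1. $P^{\mathfrak B}=P^{\mathfrak A}$ for all $P\in\mathsf F$;
2. if $P\in\mathsf M$ and $P^{\mathfrak B}\not\subseteq P^{\mathfrak A}$, then $Q^{\mathfrak B}\subsetneq Q^{\mathfrak A}$ for some $Q\prec P$;
3. some $P\in\mathsf M$ satisfies $P^{\mathfrak B}\subsetneq P^{\mathfrak A}$ and $Q^{\mathfrak B}=Q^{\mathfrak A}$ for all $Q\prec P$.

A model of $\phi$ is *minimal* if no model of $\phi$ is $<_{\mathsf{CP}}$-smaller. *Circumscribed consequence* asks, for GF sentences $\phi$ and $\psi$, whether all minimal models of $\phi$ satisfy $\psi$.

**Querying.** A *database* $D$ is a finite set of ground atoms. Its models interpret each constant of $D$ as itself. An *ontology* $\mathcal O$ is a finite set of sentences. A CQ is an existentially closed conjunction of relational atoms, a UCQ is a disjunction of CQs, and an AQ is a ground atom. *Circumscribed querying* asks whether $(\mathcal O,D)\models_{\mathsf{CP}}q$, that is, whether $q$ holds in all minimal models of $\mathcal O$ and $D$. In data complexity only $D$ is the input. Except in Corollary 1, the pattern is fixed in all problems.

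A *guarded existential rule* is a universally closed implication $\beta\to\exists\bar z\,\gamma$ between conjunctions of relational atoms, where one atom of $\beta$ contains all universally quantified variables. Using fresh varying predicates as guards for the heads, such rules translate into GF in polynomial time, preserving circumscribed query answers (Lutz and Manière 2024).

**Complexity classes.** Put $\mathsf{tower}(0,n)=n$ and $\mathsf{tower}(k+1,n)=2^{\mathsf{tower}(k,n)}$. A function is *$k$-exponential* if it is bounded by $\mathsf{tower}(k,p(n))$ for a polynomial $p$. The class $k\text{-Exp}^{\text{NExp}}$ consists of the languages decided in deterministic $k$-exponential time with an oracle in NExp. The length of queries is limited only by the running time. The class contains $(k+1)$-NExp, is closed under complement, and is contained in $(k+1)$-ExpSpace. For $k=0$ it is $\text{P}^{\text{NExp}}$.

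By padding queries, the oracle can be taken from $\text{NE}=\text{NTime}(2^{O(n)})$. Hemachandra (1989) proved that $\text{P}^{\text{NE}}=\text{NP}^{\text{NE}}$. By padding inputs, it follows that $k\text{-Exp}^{\text{NExp}}$ does not change if the base machine is nondeterministic. Hardness refers to polynomial-time reductions, except that for Tower we use elementary reductions (Schmitz 2016).

## 3 The Height of a Pattern

A *color* is a subset of $\Sigma$. The color $\mathsf{col}_{\mathfrak A}(u)$ of an element $u$ is the set of predicates from $\Sigma$ that it satisfies. A *move* is a pair $(s,t)$ of distinct colors, with *source* $s$ and *target* $t$. For a set $W$ of moves, the changed and the gained predicates are

$$\mathsf{ch}(W)=\bigcup_{(s,t)\in W}s\mathbin{\triangle}t,\qquad \mathsf{gain}(W)=\bigcup_{(s,t)\in W}t\setminus s .$$

We call $W$ *improving* if $\emptyset\neq\mathsf{ch}(W)\subseteq\mathsf M$ and no $\prec$-minimal element of $\mathsf{ch}(W)$ lies in $\mathsf{gain}(W)$.

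**Definition 1.** A sequence $t_1,\dots,t_k$ of distinct colors is a *ladder* if, for every improving set $W$ of moves between these colors, the first $t_i$ that occurs in $W$ is not a target in $W$. The *height* $h(\mathsf{CP})$ is the maximum length of a ladder.

For example, let $\mathsf M=\{P,Q\}$ with $P\prec Q$. Then $\{P\},\{Q\},\emptyset$ is a ladder. The sequence $\{P,Q\},\{P\},\emptyset$ is not, because the two moves with source $\{P\}$ together form an improving set.

For structures with the same universe and constants, let $W(\mathfrak A,\mathfrak B)$ be the set of all moves of the form $(\mathsf{col}_{\mathfrak A}(u),\mathsf{col}_{\mathfrak B}(u))$. A set $\Theta$ of colors *feeds* a color $t\notin\Theta$ if $t$ is a target in some improving set $W\subseteq\Theta\times(\Theta\cup\{t\})$.

**Lemma 1.**

1. *$\mathfrak B<_{\mathsf{CP}}\mathfrak A$ iff $W(\mathfrak A,\mathfrak B)$ is improving.*
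2. *A nonempty union of improving sets is improving.*
3. *If $t_1,\dots,t_k$ are distinct and no $t_i$ is fed by $\{t_{i+1},\dots,t_k\}$, then they form a ladder.*

*Proof.* For Point 1, note that $\mathsf{ch}(W(\mathfrak A,\mathfrak B))$ is the set of predicates from $\Sigma$ on which the two structures differ. The first condition on $<_{\mathsf{CP}}$ says that this set is contained in $\mathsf M$. As $\mathsf M$ is finite, the second says that its $\prec$-minimal members shrink. Given this, the third says that it is nonempty.

For Point 2, a predicate gained in the union is gained in one of the sets $W$. If it is minimal among the predicates changed by the union, then it is also minimal in $\mathsf{ch}(W)$, which is impossible.

For Point 3, suppose that $W$ is an improving set of moves between the given colors, that $t_i$ is the first color in it, and that $(s_0,t_i)\in W$. Obtain $W'$ by replacing every move $(t_i,s)$ with $(s_0,s)$, or deleting it if $s=s_0$. The move $(s_0,t_i)$ belongs to both sets. Each of $s_0\triangle s$ and $t_i\triangle s$ is contained in the union of the other with $s_0\triangle t_i$, so $\mathsf{ch}(W')=\mathsf{ch}(W)$. Moreover $s\setminus s_0\subseteq(s\setminus t_i)\cup(t_i\setminus s_0)$, so $\mathsf{gain}(W')\subseteq\mathsf{gain}(W)$. Thus $W'$ is improving and shows that $\{t_{i+1},\dots,t_k\}$ feeds $t_i$. ∎

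The height can be computed by inspecting finitely many sets of moves. Its extreme values have closed forms.

**Proposition 1.** *Let $m=|\mathsf M|$ and $f=|\mathsf F|$. The height is $2^{m+f}$ if $\prec$ is empty and $(m+1)2^f$ if $\prec$ is linear. Enlarging $\prec$ does not increase the height. In particular, it is always at least $2$.*

*Proof.* If $\prec$ is empty, then every move in an improving set leads to a proper subset. Listing all colors by non-increasing size thus gives a ladder. When $\prec$ is enlarged, improving sets remain improving, so no new ladders arise.

Now let $P_1\prec\dots\prec P_m$. List all colors $\{P_1\}\cup u$ with $u\subseteq\mathsf F$, then all $\{P_2\}\cup u$, and so on, and finally all $u\subseteq\mathsf F$. Let $W$ be an improving set of moves between these colors. Each of its moves changes every minimized predicate in its source and target. Hence the first color in $W$ contains the least predicate of $\mathsf{ch}(W)$ and cannot be a target. This is a ladder of length $(m+1)2^f$.

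Subsequences of ladders are ladders. For the converse it is therefore enough to show $k\le m+1$ for a ladder $t_1,\dots,t_k$ whose colors agree on $\mathsf F$. Let $Q_i$ be the least predicate in $t_i\triangle t_{i+1}$. Since $\{(t_{i+1},t_i)\}$ is not improving, $Q_i\in t_i\setminus t_{i+1}$. In particular $Q_i\ne Q_{i+1}$. If $Q_{i+1}\prec Q_i$, then $\{(t_{i+1},t_i),(t_{i+1},t_{i+2})\}$ is improving, contrary to Definition 1. So $Q_1\prec\dots\prec Q_{k-1}$. ∎

We can now state the main result.

**Theorem 1.** *Fix a pattern with $\mathsf M\cup\mathsf F$ finite and $\mathsf M\neq\emptyset$, and let $h$ be its height.*

1. *Circumscribed consequence in GF is $h\text{-Exp}^{\text{NExp}}$-complete, and so are circumscribed AQ-querying and UCQ-querying in GF in combined complexity.*
2. *For every GF ontology and UCQ, circumscribed querying is in $(h-2)\text{-Exp}^{\text{NExp}}$ in data complexity. For some GF ontology and AQ, it is complete for this class.*

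## 4 Upper Bounds for the Guarded Fragment

We treat all problems at once. An *instance* consists of a GF sentence $\phi$, a possibly empty database $D$, and a GF sentence or UCQ $\psi$. A *countermodel* is a minimal model of $\phi\wedge D$ that falsifies $\psi$. An element is *named* if it is denoted by a constant of the instance, and *pinned* if it is denoted by a constant of $\phi$ or $\psi$.

Facts whose predicate occurs neither in $\phi,\psi$ nor in $\Sigma$ matter only through the constants that they mention. We replace them with facts over one fresh unary predicate. In data complexity, the set of predicates is then fixed.

### 4.1 Enlarging and Shrinking Models

We begin with a version of the cloning argument of Lutz and Manière (2024).

**Lemma 2.** *Let $\mathfrak B\models\phi\wedge D$, let $U$ be a set that contains the named elements, and let $\pi:U\to B$ be a surjection that fixes the named elements and gives each pinned element only one preimage. Then $\phi\wedge D$ has a model $\pi^*\mathfrak B$ with universe $U$ that interprets constants as $\mathfrak B$ does and gives each $u$ the color of $\pi(u)$.*

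*Proof.* Call a tuple *good* if $\pi$ is injective on its set of entries. Let $R(\bar u)$ hold in $\pi^*\mathfrak B$ iff $\bar u$ is good and $\mathfrak B\models R(\pi\bar u)$. This gives the required colors and satisfies $D$.

By induction, a subformula of $\phi$ holds at a good tuple $\bar u$ iff it holds at $\pi\bar u$ in $\mathfrak B$. For atoms, note that a good tuple stays good when pinned elements are added. Consider $\exists\bar y(\alpha\wedge\xi)$. A witnessing assignment in $\pi^*\mathfrak B$ is good because it satisfies $\alpha$, so its image is a witness in $\mathfrak B$. A witnessing assignment in $\mathfrak B$ lifts to a good one along any right inverse of $\pi$ that sends $\pi\bar u$ to $\bar u$. ∎

To shrink models, we use the following case of Theorem 1.6 of Bárány, Gottlob, and Otto (2014).

**Theorem 2 (Bárány, Gottlob, and Otto).** *Let $\chi$ be a GF sentence and $q$ a UCQ over a relational signature $\tau$ of maximum arity $w$, and let every CQ in $q$ have at most $k$ symbols. If $\chi\wedge\neg q$ is satisfiable, then it has a model of size at most $2^{(|\chi|+|\tau|^{O(k)})(wk)^{O(wk^2)}}$.*

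The next lemma extends Lemma 1 of Lutz and Manière (2024) by Point 3, which takes care of queries.

**Lemma 3.** *There is a polynomial $p$ with the following property. Let $\mathfrak A$ be a model of a GF sentence $\chi$, and let $n$ bound $|\chi|$ as well as the number and arity of the predicates, including those in $\Sigma$. Let $\Delta\subseteq A$ be finite and contain the elements denoted by constants of $\chi$. Then $\chi$ has a model $\mathfrak B$ such that:*

1. *$\Delta\subseteq B$, and $\mathfrak A$ and $\mathfrak B$ agree on the constants of $\chi$ and on all atoms over $\Delta$;*
2. *the same colors occur in $A\setminus\Delta$ and in $B\setminus\Delta$;*
3. *any $n$ facts of $\mathfrak B$ map to $\mathfrak A$ by a homomorphism that fixes $\Delta$;*
4. *$|B|\le 2^{(|\Delta|+2)^{p(n)}}$.*

*Proof.* We may assume $A\ne\Delta$. For every $k$-ary predicate $R$ and every $e\in(\Delta\cup\{*\})^k$ with at least one star, take a predicate $R_e$ with one argument per star. A structure $\mathfrak B$ that satisfies Point 1 and has $B\neq\Delta$ determines a structure $\mathfrak B^\circ$ on $B\setminus\Delta$: the atom $R_e(\bar u)$ holds iff $R$ holds of the tuple obtained by filling $\bar u$ into the stars of $e$. Up to isomorphism, every structure for the new predicates arises in this way.

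We translate each subformula of $\chi$ relative to a partial assignment of its free variables to $\Delta$. The unassigned variables are meant to range outside $\Delta$.

- An atom without unassigned variables becomes its truth value in $\mathfrak A$.
- Any other relational atom becomes the corresponding $R_e$-atom.
- An equality is kept if both sides are unassigned variables, and becomes false if exactly one side is.
- Boolean connectives are kept.
- A formula $\exists\bar y(\alpha\wedge\xi)$ becomes a disjunction over all ways of assigning some of $\bar y$ to $\Delta$, with the other variables of $\bar y$ still quantified.

In each such disjunct, the translated guard is false or contains all remaining variables. We thus obtain a GF sentence $\chi^\circ$ with $\mathfrak B\models\chi$ iff $\mathfrak B^\circ\models\chi^\circ$. Add a conjunct saying that exactly the colors of $A\setminus\Delta$ occur. The sentence and its signature have size $(|\Delta|+2)^{\mathrm{poly}(n)}$.

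Let $q^\circ$ be the disjunction of all CQs with at most $n$ atoms that are false in $\mathfrak A^\circ$. Then $\mathfrak A^\circ\models\chi^\circ\wedge\neg q^\circ$, and Theorem 2 yields a model $\mathfrak B^\circ$ of this sentence. The corresponding $\mathfrak B$ satisfies Points 1, 2 and 4. It satisfies Point 3 because every CQ with at most $n$ atoms that holds in $\mathfrak B^\circ$ also holds in $\mathfrak A^\circ$. ∎

If $\Delta$ contains the database, then this model may be exponential in $|D|$. For data complexity we need a better first step. Countermodels of linear size are familiar from open-world querying (Bárány, ten Cate, and Otto 2012), and we additionally have to control their colors.

**Lemma 4.** *Fix $\phi$ and a UCQ $\psi$. For every model $\mathfrak A$ of $\phi\wedge D\wedge\neg\psi$ there is a model $\mathfrak B$ of size $O(|D|+1)$ that agrees with $\mathfrak A$ on the constants and their colors, and whose unnamed elements have exactly the colors of the unpinned elements of $\mathfrak A$.*

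*Proof.* Expand $\mathfrak A$ to a model of the Scott normal form $\chi$ of $\phi$ (Grädel 1999). This sentence implies $\phi$, and its conjuncts have the forms $\forall\bar x(\alpha\to\xi)$ and $\forall\bar x(\alpha\to\exists\bar y(\beta\wedge\xi))$ with $\xi$ quantifier-free.

Let $\Delta_0$ be the set of pinned elements, and let $\Delta_j$ consist of $\Delta_0$ and the constants of the $j$-th fact of $D$. Lemma 3, with a constant $n\ge|\psi|$, gives for each $\Delta_j$ a model $\mathfrak B_j$ of constant size. Choose the sets $B_j\setminus\Delta_j$ disjoint from each other and from $A$. Let $\mathfrak B$ be the union of all $\mathfrak B_j$, $j\geq 0$. It satisfies $D$ and has the required size. The claim on colors follows from Points 1 and 2 of Lemma 3, with $\mathfrak B_0$ supplying all required colors.

Two pieces overlap only in named elements, where both agree with $\mathfrak A$. So each piece is an induced substructure of $\mathfrak B$. Every tuple that satisfies a guard lies within one piece, and hence $\mathfrak B\models\chi$.

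Finally, suppose that a CQ of $\psi$ has a match in $\mathfrak B$. Distribute the facts of the match over the pieces and apply Point 3 to each piece. The resulting homomorphisms fix all named elements. They therefore combine to a match in $\mathfrak A$, a contradiction. ∎

### 4.2 Small Countermodels

**Proposition 2.** *If an instance has a countermodel, then it has one of $(h+1)$-exponential size. For fixed $\phi$ and a fixed UCQ $\psi$, it has one whose size is $(h-1)$-exponential in $|D|$.*

*Proof.* Let $\mathfrak A$ be a countermodel, possibly infinite. Put $\kappa=2^{|\Sigma|}$, and let $\#(t)$ be the number of unnamed elements of color $t$ in $\mathfrak A$. We construct sets of colors $\Theta_0\supseteq\Theta_1\supseteq\cdots$, where $\Theta_0$ is the set of colors of unpinned elements. Let $\Delta_i$ consist of the named elements and all elements whose color is not in $\Theta_i$. Thus $\Delta_0$ is the set of named elements.

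In round $i\geq 0$, the set $\Delta_i$ is finite. Choose a finite model $\mathfrak B_i$ of $\phi\wedge D\wedge\neg\psi$ that contains $\Delta_i$, agrees with $\mathfrak A$ on the constants and on the colors in $\Delta_i$, and satisfies

$$\mathsf{col}_{\mathfrak A}(A\setminus\Delta_i)\ \subseteq\ \mathsf{col}_{\mathfrak B_i}(B_i\setminus\Delta_i)\ \subseteq\ \Theta_i. \tag{1}$$

Lemma 3 provides such a model. We apply it to $\phi\wedge\neg\psi$ if $\psi$ is in GF. If $\psi$ is a UCQ, we apply it to $\phi$ with $n\geq|\psi|$ and use Point 3. For the second statement of the proposition, we use Lemma 4 in round $0$ instead. Now put

$$\Theta_{i+1}=\{t\in\Theta_i\mid \#(t)\ge\kappa|B_i|\}.$$

Then $|\Delta_{i+1}|\le(\kappa^2+1)|B_i|$. There are three cases.

*Case 1: $\Theta_{i+1}=\emptyset$.* Then $A=\Delta_{i+1}$, and we stop with the countermodel $\mathfrak A$.

*Case 2: $\Theta_{i+1}=\Theta_i\neq\emptyset$.* Every color in $\Theta_i$ occurs at least $|B_i|$ times in $A\setminus\Delta_i$. By (1), there is a color-preserving map $\pi:A\to B_i$ that fixes $\Delta_i$ and maps $A\setminus\Delta_i$ onto $B_i\setminus\Delta_i$. Suppose that $\mathfrak B'<_{\mathsf{CP}}\mathfrak B_i$ for a model $\mathfrak B'$ of $\phi\wedge D$. Since $W(\mathfrak A,\pi^*\mathfrak B')=W(\mathfrak B_i,\mathfrak B')$, Lemmas 1 and 2 show that $\mathfrak A$ is not minimal. Hence $\mathfrak B_i$ is a countermodel, and we stop.

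*Case 3: otherwise.* We claim that some $t_{i+1}\in\Theta_i\setminus\Theta_{i+1}$ is not fed by $\Theta_{i+1}$. We record this color and start the next round.

Suppose that the claim fails. By Lemma 1(2), there is an improving set $W\subseteq\Theta_{i+1}\times\Theta_i$ in which all colors of $\Theta_i\setminus\Theta_{i+1}$ are targets. For each $(s,t)\in W$, select $|B_i|$ unnamed elements of color $s$ and give them the new color $t$. At most $\kappa-1$ moves have source $s$. So the selections can be made disjoint, and at least $|B_i|$ unnamed elements keep the color $s$. After the recoloring, every color of $\Theta_i$ occurs at least $|B_i|$ times in $A\setminus\Delta_i$, and no other color occurs there.

Define $\pi:A\to B_i$ as the identity on $\Delta_i$. For $t\in\Theta_i$, map the elements of $A\setminus\Delta_i$ with new color $t$ onto the elements of $B_i\setminus\Delta_i$ with color $t$, if there are any. If there are none, then by (1) and the choice of $\Theta_0$, some unpinned element of $\Delta_i$ has color $t$, and we map them to it. By (1), $\pi$ is surjective. The model $\pi^*\mathfrak B_i$ of Lemma 2 satisfies $W(\mathfrak A,\pi^*\mathfrak B_i)=W$. This contradicts the minimality of $\mathfrak A$ and proves the claim.

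If round $i\ge1$ is reached, then $\Theta_i$ contains some color $t$. In the sequence $t_1,\dots,t_i,t$, all colors after $t_j$ belong to $\Theta_j$. By Lemma 1(3), the sequence is a ladder. So the process stops in a round $i\le h-1$, with a countermodel of size at most $(\kappa^2+1)|B_i|$.

The size of $B_0$ is $2$-exponential in general and linear when Lemma 4 is used. By Lemma 3(4), each further round adds one exponential. In data complexity, this uses that $n$ is constant. ∎

The algorithm now only needs to guess cardinalities. Bonatti, Lutz, and Wolter (2009) use this idea for description logics with boundedly many minimized and fixed predicates.

*Proof of the upper bounds in Theorem 1.* The *profile* of a finite structure lists the equalities between constants, the colors of the constants, and, in binary, the number of unnamed elements of each color. It determines the reduct to $\Sigma$ and the constants up to isomorphism. Given an instance and a profile, consider two questions.

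- Does $\phi\wedge D\wedge\neg\psi$ have a model with this profile?
- Does $\phi\wedge D$ have a model that is $<_{\mathsf{CP}}$-smaller than a structure with this profile?

Both are in NExp, since we can guess structures of exponential size and check them. By Proposition 2, a countermodel exists iff the answers are "yes" and "no" for some profile of $h$-exponential length. In data complexity, $(h-2)$-exponential length suffices. We guess the profile and ask both questions. As explained in Section 2, the nondeterminism can be removed. ∎

## 5 Lower Bounds for the Guarded Fragment

Fix a deterministic machine $\mathcal M$ with an oracle in NE, and let $w=w_0\cdots w_{n-1}$ be a binary input. We describe structures with $h$ disjoint levels $X_1,\dots,X_h$. When the vector of their sizes is lexicographically least, the structure will reveal whether $\mathcal M$ accepts $w$. Circumscription enters only in Section 5.4, where a ladder selects these structures. All predicates that we introduce are varying.

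### 5.1 The First Level

We use four *special* constants $a,b,0,1$ and a parameter $p>n$. The database $D_1$ contains $\mathsf{Special}(e)$ for each special constant $e$, the facts $\mathsf{First}(d_0)$, $Y_1(d_n)$ and $I_\#(d_n)$, and

$$Y_1(d_j),\quad S_1(d_j,d_{j+1}),\quad I_{w_j}(d_j)\qquad(0\le j<n).$$

We complete $D_1$, and define an ontology $\mathcal O_1$ and a number $n_1$, in one of two ways.

In the *short variant*, $n_1=p$. For all $j,k<p$ we add $Y_1(d_j)$, we add $\overline{\mathsf{First}}(d_j)$ if $j>0$, and we add $S_1(d_j,d_k)$ if $k\equiv j+1 \pmod p$ and $\overline{S}(d_j,d_k)$ otherwise. The ontology $\mathcal O_1$ consists of

$$S_1(x,y)\wedge\overline S(x,y)\to\bot,\qquad \mathsf{First}(x)\wedge\overline{\mathsf{First}}(x)\to\bot .$$

In the *long variant*, $n_1=2^{2^p}$. Here $\mathcal O_1$ implements a counter whose bit positions are the tuples in $\{0,1\}^p$. It contains the following rules for all $e,e'\in\{0,1\}$ and $0\leq j<p$, where $\bar y=y_0,\dots,y_{p-1}$ and $\bar u$ has length $p-j-1$:

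$$\begin{aligned}
\mathsf{First}(x)&\to\mathsf{Init}(x,0^p)\\
\mathsf{Init}(x,\bar y)&\to\mathsf{Bit}_0(x,\bar y)\wedge\mathsf{Init}(x,\bar y[y_j:=1])\\
Y_1(x)&\to\exists x'\,(S_1(x,x')\wedge Y_1(x'))\\
S_1(x,x')&\to\mathsf{Carry}_1(x,x',0^p)\\
\mathsf{Carry}_e(x,x',\bar y)\wedge\mathsf{Bit}_{e'}(x,\bar y)&\to\mathsf{Bit}_{e\oplus e'}(x',\bar y)\\
\mathsf{Carry}_e(x,x',\bar u01^j)\wedge\mathsf{Bit}_{e'}(x,\bar u01^j)&\to\mathsf{Carry}_{e\cdot e'}(x,x',\bar u10^j)\\
\mathsf{Bit}_0(x,\bar y)\wedge\mathsf{Bit}_1(x,\bar y)&\to\bot .
\end{aligned}$$

**Lemma 5.** *The following holds in both variants.*

1. *Every model of $(\mathcal O_1,D_1)$ has $|Y_1|\ge n_1$. If $|Y_1|=n_1$, then $S_1$ induces a single directed cycle on $Y_1$, and $d_0$ is the only element of $Y_1$ in $\mathsf{First}$.*
2. *Let $U$ contain the constants, and let $Y\subseteq U$ have $n_1$ elements, including all $d_j$ and no special constant. Then $(\mathcal O_1,D_1)$ has a model with universe $U$ and $Y_1=Y$ in which $I_0,I_1,I_\#$ hold only as stated in $D_1$.*

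*Proof.* The short variant is immediate. In the long variant, say that $x$ has *value* $v<n_1$ if $\mathsf{Bit}_e(x,\bar y)$ holds whenever $e$ is the bit of $v$ at position $\bar y$. By the last rule, an element has at most one value. Elements of $\mathsf{First}$ have value $0$. By induction on positions, every $S_1$-successor of an element of value $v$ has value $v+1 \bmod n_1$. An infinite walk from $d_0$ inside $Y_1$ therefore meets all values. If $|Y_1|=n_1$, then the values enumerate $Y_1$, and Point 1 follows. For Point 2, enumerate $Y$ beginning with $d_0,\dots,d_n$ and use the true bits and carries. ∎

### 5.2 Unguarded Quantification

On the higher levels, we wish to use FO formulas $\chi(x_1,\dots,x_k)$ that are not guarded. We write them with Boolean connectives and relativized quantifiers $\exists y(\rho\wedge\xi)$. The *range* $\rho$ has no free variables besides $y$ and $x_1,\dots,x_k$. Variables are renamed so that quantifiers at nesting depth $j$ bind $x_{k+j}$.

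Take a $j$-ary predicate $G_j$ for each $j\geq 1$, and read $G_0$ as true. Obtain $\chi^G$ by adding the guard $G_j(x_1,\dots,x_j)$ to every quantifier $\exists x_j$, including those inside ranges. Put

$$[\![\chi]\!]=G_k(x_1,\dots,x_k)\wedge\chi^G .$$

This is a GF formula. Let $r$ bound the variable indices in the finitely many formulas $[\![\chi]\!]$ used below. For a unary predicate $Y_i$ and a binary predicate $S_i$, let $\gamma_i$ be the conjunction, over $0\le k<r$, of

$$\begin{aligned}
&\forall\bar x\,\big(G_k(\bar x)\to\exists y\,(G_{k+1}(\bar x,y)\wedge Y_i(y))\big),\\
&\forall\bar xy\,\big(G_{k+1}(\bar x,y)\to\big(Y_i(y)\to\exists y'(G_{k+2}(\bar x,y,y')\wedge S_i(y,y')\wedge Y_i(y')\wedge G_{k+1}(\bar x,y'))\big)\big).
\end{aligned}$$

An element $v$ is *visible* if $G_k(\bar u)$ implies $G_{k+1}(\bar u,v)$ for all $k<r$ and all $\bar u$.

**Lemma 6.**

1. *If $\gamma_i$ holds, then there is an infinite $S_i$-walk inside $Y_i$. Every element that lies on all such walks is visible.*
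2. *Suppose that $G_k(\bar u)$ holds and that, with $\bar u$ as the values of $x_1,\dots,x_k$, only visible elements satisfy the ranges in $\chi$. Then $[\![\chi]\!]$ and $\chi$ agree at $\bar u$.*
3. *If all $G_j$ are total, then $[\![\chi]\!]$ is equivalent to $\chi$, and $\gamma_i$ holds whenever $S_i$ induces a directed cycle on $Y_i$.*

*Proof.* If $G_k(\bar u)$ holds with $k<r$, then $\gamma_i$ yields an infinite walk inside $Y_i$ all of whose elements $v$ satisfy $G_{k+1}(\bar u,v)$. This includes the case $k=0$ and gives Point 1.

For Point 2, we show by induction that a subformula with $x_1,\dots,x_j$ in scope agrees with its guarded version on all tuples in $G_j$ that extend $\bar u$. A witness for a guarded quantifier gives a tuple in $G_{j+1}$. So does a witness for the original quantifier, because it satisfies the range and is thus visible. In both directions, the induction hypothesis applies to this tuple. Point 3 is immediate. ∎

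### 5.3 The Higher Levels

Put $n_i=4^{n_{i-1}}$ for $2\le i<h$, and let $\ell=n_{h-1}$ and $N=2^\ell$. We assume that $\mathcal M$ halts on $w$ in fewer than $\ell$ steps. Section 5.4 chooses $p$ accordingly.

**Oracle answers.** We identify strings $z\in\{0,1\}^\ell$ with numbers below $N$, with $z_1$ most significant. Consider the run of $\mathcal M$ on $w$ in which the $j$-th query receives the answer $z_j$. Call $z$ *sound for $w$* if this run halts in fewer than $|z|$ steps, all queries answered with $1$ belong to the oracle, and the last bit of $z$ is $1$ iff the run accepts.

The correct answers extend to a sound string. Any sound string with a wrong answer is smaller than this one, since its first wrong answer is a $0$. Hence the largest sound string $z^*$ is odd iff $\mathcal M$ accepts $w$. This is the maximization argument of Krentel (1988). We put

$$n_h=N^2+N-z^*,\qquad\bar n=(n_1,\dots,n_h).$$

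Let $\mathcal K$ be the class of finite structures with unary predicates $U,U',\mathsf{First},I_0,I_1,I_\#,Z$ and binary predicates $S,<$ that satisfy the following conditions.

- $S$ induces a directed cycle on $U$, and exactly one element of $U$ is in $\mathsf{First}$.
- Starting at this element, an initial segment of the cycle spells $v\#$ for a binary word $v$. Each element of the segment satisfies exactly one of $I_0,I_1,I_\#$.
- $<$ linearly orders $U'$, and the structure has at least $2^{|U'|}$ elements.
- The string that $Z$ defines on $U'$ is sound for $v$.

Because of the size condition, $\mathcal K$ is in NP. By the theorem of Fagin (1974), every isomorphism-closed NP class of finite structures is defined by a sentence $\exists\bar R\,\Phi$ with $\Phi$ first-order. Fix such a sentence for $\mathcal K$. It depends only on $\mathcal M$.

**Addresses.** Level $i$ has unary predicates $X_i,Y_i$ and binary predicates $S_i,<_i$. For $i\ge2$ it also has binary predicates $\mathsf{Hi}_i,\mathsf{Lo}_i$. Suppose that $<_{i-1}$ linearly orders a finite set $Y_{i-1}$. Then the truth values of $\mathsf{Hi}_i(x,y)$ for $y\in Y_{i-1}$ form a binary number $\mathsf{hi}_i(x)$, and $\mathsf{Lo}_i$ likewise gives $\mathsf{lo}_i(x)$. Their concatenation is the *address* $\mathsf{ad}_i(x)$. In the same way, $Z$ defines a number $z$ on $Y_{h-1}$.

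Equality, order and cyclic successor of such numbers are expressed by the usual equality-free formulas, with quantifiers ranging over $Y_{i-1}$. For instance, the successor formula says that a digit changes iff all less significant digits are $1$. Let $\mathsf{eq}(y,y')$ be

$$\big(Y_1(y)\wedge Y_1(y')\wedge\neg\,y<_1y'\wedge\neg\,y'<_1y\big)\ \vee\ \bigvee_{i=2}^h\big(Y_i(y)\wedge Y_i(y')\wedge\mathsf{ad}_i(y)=\mathsf{ad}_i(y')\big).$$

The *block* of $x\in Y_h$ is the set of all $y\in Y_h$ with $\mathsf{hi}_h(y)=\mathsf{hi}_h(x)$. Obtain $\Phi'(x_1)$ from $\Phi$ as follows. Rename $U,S,U',<$ to $Y_1,S_1,Y_{h-1},<_{h-1}$. Give every predicate of $\bar R$ the additional argument $x_1$. Relativize all quantifiers to the union of $Y_1$, $Y_{h-1}$ and the block of $x_1$. Finally, replace equality with $\mathsf{eq}$.

**The sentence $\theta$.** We use one more unary predicate $T$. The sentence $\theta_0$ says that $X_1,\dots,X_h,\mathsf{Special}$ are pairwise disjoint, that $Y_i\subseteq X_i$ for all $i$, and that $T\subseteq X_h\setminus Y_h$. The sentence $\theta_1$ is $\gamma_1\wedge[\![\chi_1]\!]$, where $\chi_1$ says that, on $Y_1$, the relation $<_1$ is irreflexive and transitive and contains every $S_1$-edge whose target is not in $\mathsf{First}$. For $2\le i\le h$, the sentence $\theta_i$ is the conjunction of $\gamma_i$ and

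$$\forall x_1x_2\,\big(S_i(x_1,x_2)\to[\![\mathsf{ad}_i(x_2)\text{ is the cyclic successor of }\mathsf{ad}_i(x_1)]\!]\big),\tag{2}$$

$$[\![\text{for all }y,y'\in Y_i:\ y<_iy'\leftrightarrow\mathsf{ad}_i(y)<\mathsf{ad}_i(y')]\!].\tag{3}$$

The sentence $\theta_h$ has three further conjuncts:

$$\forall x_1\,\big(Y_h(x_1)\to[\![\Phi'(x_1)]\!]\big),\tag{4}$$

$$\exists x_1\,\big(T(x_1)\wedge[\![\mathsf{lo}_h(x_1)=z]\!]\big),\tag{5}$$

$$\begin{aligned}\forall x_1\,\big(T(x_1)\to{}&[\![\text{all digits of }\mathsf{lo}_h(x_1)\text{ are }1]\!]\ \vee\\&\exists x_2\,(G_2(x_1,x_2)\wedge T(x_2)\wedge[\![\mathsf{lo}_h(x_2)=\mathsf{lo}_h(x_1)+1]\!])\big).\end{aligned}\tag{6}$$

The idea is that $T$ needs $N-z$ elements, so a larger $z$ saves elements. A model could spend the saved elements on duplicate addresses and thereby evade the test (4) in some blocks. But it saves fewer than $N$ elements, and there are $N$ blocks.

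Let $\mathsf{spare}_i$ be $\exists x(X_i(x)\wedge\neg Y_i(x)\wedge\neg T(x))$, and put

$$\mathsf{spare}=\bigvee_{i=1}^h\mathsf{spare}_i,\qquad\mathsf{acc}=[\![z\text{ is odd}]\!],\qquad\theta=\theta_0\wedge\bigwedge_{i=1}^h\Big(\theta_i\vee\bigvee_{j<i}\mathsf{spare}_j\Big).$$

These are GF sentences without equality and constants. They depend only on $\mathcal M$ and $h$, and for fixed $\mathcal M$ they can be computed in time polynomial in $h$. Let $\nu(\mathfrak A)=(|X_1^{\mathfrak A}|,\dots,|X_h^{\mathfrak A}|)$. We compare such vectors of cardinals lexicographically.

**Proposition 3.**

1. *Every model $\mathfrak A$ of $(\mathcal O_1\cup\{\theta\},D_1)$ has $\nu(\mathfrak A)\ge\bar n$. If $\nu(\mathfrak A)=\bar n$, then $\mathsf{spare}$ is false, and $\mathsf{acc}$ is true iff $\mathcal M$ accepts $w$.*
2. *Let $A$ contain the constants, and let $A_1,\dots,A_h\subseteq A$ be disjoint sets without special constants such that $A_1$ contains all $d_j$ and $(|A_1|,\dots,|A_h|)\ge\bar n$. Then $(\mathcal O_1\cup\{\theta\},D_1)$ has a model with universe $A$ and $X_i=A_i$ for all $i$. If the inequality is strict, the model can be chosen to satisfy $\mathsf{spare}$.*

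*Proof.* For Point 1, call a level $i<h$ *exact* if $X_i=Y_i$, this set has $n_i$ elements, all of them are visible, $<_i$ orders them linearly, and $\mathsf{eq}$ is equality on them. Assume that all levels below $i$ are exact. Then $\mathsf{spare}_j$ is false for $j<i$, so $\theta_i$ holds. We show that $|X_i|\ge n_i$, and that equality implies exactness if $i<h$ and the remaining claims if $i=h$. Point 1 then follows by induction.

Let $i=1$. Lemma 5 gives $|X_1|\ge|Y_1|\ge n_1$. In the case of equality, $S_1$ induces a cycle on $Y_1=X_1$, so all its elements are visible by Lemma 6(1). By Lemma 6(2), $\chi_1$ holds. Thus $<_1$ is a strict partial order on $Y_1$ that contains a path through all of $Y_1$. It is therefore linear, and the level is exact.

Let $i\ge2$. By (2) and Lemma 6(2), every $S_i$-edge increments the address. So every infinite $S_i$-walk meets all $4^{n_{i-1}}$ addresses, and Lemma 6(1) gives:

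> $(\ast)$ Every address occurs in $Y_i$. An element of $Y_i$ that shares its address with no other element of $Y_i$ is visible.

If $i<h$, this yields $|X_i|\ge n_i$. In the case of equality, $X_i=Y_i$ and all addresses are unique. Then the level is exact by $(\ast)$ and (3).

Now let $i=h$, and assume $|X_h|\le n_h$. By (5) and (6), all of $z,\dots,N-1$ occur as values of $\mathsf{lo}_h$ on $T$. So $|T|\ge N-z\ge1$, and hence $|Y_h|<N^2+N$. By $(\ast)$, there are $N$ blocks, each with at least $N$ elements. Some block thus has exactly $N$ elements. These have unique addresses and are visible.

Take $x$ in this block. Only visible elements satisfy the ranges of $\Phi'(x)$, so $\Phi'(x)$ is true by (4) and Lemma 6(2). Moreover, $\mathsf{eq}$ is equality on the union of $Y_1$, $Y_{h-1}$ and the block. The structure induced on this union therefore belongs to $\mathcal K$. The facts in $D_1$ ensure that the word it spells is $w$. Hence $z$ is sound for $w$, so $z\le z^*$ and

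$$|X_h|\ \ge\ |Y_h|+|T|\ \ge\ N^2+N-z\ \ge\ n_h .$$

All these inequalities must be equalities. Thus $X_h=Y_h\cup T$ and $z=z^*$. So $\mathsf{spare}$ is false, and by Lemma 6(2), $\mathsf{acc}$ holds iff $z^*$ is odd.

For Point 2, let $i$ be the first index with $|A_i|>n_i$, or $i=h$ if there is none. Make all $G_j$ total, so that Lemma 6(3) applies. For each $j\le i$, select $n_j$ elements of $A_j$, including all the constants in $A_1$ if $j=1$.

On level 1, use Lemma 5(2) and let $<_1$ follow the cycle from $d_0$. On a level $j$ with $2\leq j\le i$, let $Y_j$ consist of $4^{n_{j-1}}$ selected elements, one per address, and define $S_j$ and $<_j$ from the addresses. If $i=h$, let $Z$ encode $z^*$ and let the remaining $N-z^*$ selected elements form $T$, with $\mathsf{lo}_h$-values $z^*,\dots,N-1$. Each block then induces, together with $Y_1$ and $Y_{h-1}$, a structure in $\mathcal K$. So $\bar R$ can be chosen separately for each $x_1\in Y_h$ to satisfy (4). If $i<h$, leave $T$ and all $Y_j$ with $j>i$ empty.

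Now $\theta_0,\dots,\theta_i$ hold, and $\mathsf{spare}_i$ holds if $|A_i|>n_i$. Hence $\theta$ holds. ∎

### 5.4 The Reduction

*Proof of the lower bounds in Theorem 1.* Fix a ladder $t_1,\dots,t_h$ and a $\prec$-maximal predicate $P\in\mathsf M$. Let $\mathcal O$ consist of $\mathcal O_1$, $\theta$, and GF sentences that express the following.

- Every element is in some $X_i$ or equals a special constant.
- The elements of $X_i$ have color $t_i$, and $a,0,1$ have color $\emptyset$.
- The color of $b$ is $\emptyset$ if $\mathsf{spare}$ holds, and $\{P\}$ otherwise.
- $\mathsf{Goal}(a)\leftrightarrow(\mathsf{spare}\vee\mathsf{acc})$.

We claim that a model $\mathfrak A$ of $(\mathcal O,D_1)$ that falsifies $\mathsf{spare}$ is minimal iff $\nu(\mathfrak A)=\bar n$.

If $\nu(\mathfrak A)>\bar n$, then Proposition 3(2) gives a structure with the same universe and levels that satisfies $\mathsf{spare}$. Interpret $\Sigma$ and $\mathsf{Goal}$ in it as $\mathcal O$ demands. The only change of color is that $b$ loses $P$. So $\mathfrak A$ is not minimal.

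Let $\nu(\mathfrak A)=\bar n$, and suppose that $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ is a model. Let $W$ be the set of moves made by non-special elements. If $W=\emptyset$, then $\nu(\mathfrak B)=\bar n$. So $\mathsf{spare}$ is false in $\mathfrak B$ and no color has changed, which is impossible. Thus $W\neq\emptyset$.

We have $W\subseteq W(\mathfrak A,\mathfrak B)\subseteq W\cup\{(\{P\},\emptyset)\}$. As $P$ is $\prec$-maximal, every minimal element of $\mathsf{ch}(W)$ is also minimal in $\mathsf{ch}(W(\mathfrak A,\mathfrak B))$. Hence $W$ is improving. By Definition 1, the first color $t_i$ in $W$ is a source but not a target. Then $X_j^{\mathfrak B}=X_j^{\mathfrak A}$ for $j<i$, and $X_i^{\mathfrak B}\subsetneq X_i^{\mathfrak A}$. These sets are finite, so $\nu(\mathfrak B)<\bar n$, contrary to Proposition 3(1). This proves the claim.

By Proposition 3, models with $\nu=\bar n$ exist, they falsify $\mathsf{spare}$, and they satisfy $\mathsf{acc}$ iff $\mathcal M$ accepts $w$. Therefore

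$$(\mathcal O,D_1)\models_{\mathsf{CP}}\mathsf{Goal}(a)\quad\text{iff}\quad\mathcal M\text{ accepts }w .$$

It remains to choose $p$. In the short variant, $\ell\ge\mathsf{tower}(h-2,p)$, and $\mathcal O$ does not depend on $w$. If $\mathcal M$ runs in $(h-2)$-exponential time, then a value of $p$ polynomial in $n$ meets the assumption of Section 5.3. We apply this to a language that is complete for $(h-2)\text{-Exp}^{\text{NExp}}$, such as clocked acceptance for machines with a fixed NExp-complete oracle. This proves the lower bound in data complexity.

In the long variant, $\ell\ge\mathsf{tower}(h,p)$, and $\mathcal O$ can be computed in time polynomial in $p$. This proves the lower bound in combined complexity. For consequence, take the conjunction of $\mathcal O$, $D_1$ and all inequalities between distinct constants. ∎

## 6 Lower Bounds for Guarded Existential Rules

**Theorem 3.** *If $\prec$ is empty, then the lower bounds for AQ-querying in Theorem 1 hold already for ontologies that are sets of guarded existential rules. For data complexity, the rules need no constants.*

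We simulate a disjunction by picking an element that satisfies all predicates of $\Sigma$. The intended picks are $0$ and $1$. We arrange that a model with one unintended pick satisfies the query, and that a model with two is either not minimal or also satisfies the query.

*Proof.* List all colors as $t_1=\Sigma,t_2,\dots,t_h$ by non-increasing size, and fix $P\in\mathsf M$. Take nullary predicates $\mathsf{Tight}$, $\mathsf{Out}$ and $\mathsf{Err}$. Let $\eta_0$ be the negation normal form of

$$\theta\wedge(\mathsf{spare}\vee\mathsf{Tight})\wedge((\mathsf{spare}\vee\mathsf{acc})\to\mathsf{Out}),$$

and let $\eta=\eta_0\vee\eta_0$. The redundant disjunction allows an unintended pick to switch off all of $\eta_0$. For every subformula $\xi$ of $\eta$, take a predicate $H_\xi$ whose arguments are the free variables $\bar x$ of $\xi$. We omit these arguments below. The database $D$ extends $D_1$ by

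$$\mathsf{Root}(a),\ \mathsf{Flag}(b),\ V_0(0),\ V_1(1),\ \mathsf{Pick}(0),\ \mathsf{Pick}(1),\ H_\eta .$$

The ontology $\mathcal O$ contains $\mathcal O_1$, with $\bot$ replaced by $\mathsf{Err}$, and the following rules for each $\xi$.

| $\xi$ | Rules |
|---|---|
| atom $\alpha$ | $H_\xi\to\alpha$ |
| $\neg\alpha$ | $H_\xi\wedge\alpha\to\mathsf{Err}$ |
| $\xi_0\wedge\xi_1$ | $H_\xi\to H_{\xi_0}\wedge H_{\xi_1}$ |
| $\exists\bar y(\alpha\wedge\xi_0)$ | $H_\xi\to\exists\bar y(\alpha\wedge H_{\xi_0})$ |
| $\forall\bar y(\alpha\to\xi_0)$ | $H_\xi\wedge\alpha\to H_{\xi_0}$ |
| $\xi_0\vee\xi_1$ | $H_\xi\to\exists y(C_\xi(\bar x,y)\wedge\mathsf{Pick}(y))$, and $C_\xi(\bar x,y)\wedge V_e(y)\to H_{\xi_e}$ for $e=0,1$ |

It further contains the following rules, for $1\le i\le h$ and $e\in\{0,1\}$:

$$\begin{array}{ll}
Y_1(x)\to X_1(x) & X_i(x)\wedge\mathsf{Special}(x)\to\mathsf{Err}\\
X_i(x)\to Q(x)\quad(Q\in t_i) & \mathsf{Pick}(x)\wedge R(x)\to\mathsf{Err}\quad(R\in\{Y_1,\mathsf{Root},\mathsf{Flag}\})\\
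\mathsf{Pick}(x)\to Q(x)\quad(Q\in\Sigma) & \mathsf{Err}\wedge\mathsf{Root}(x)\to P(x)\\
\mathsf{Pick}(x)\to\exists y\,(E(x,y)\wedge\mathsf{Pick}(y))\qquad & \mathsf{Err}\to\mathsf{Out}\\
E(x,y)\wedge V_e(y)\to V_{1-e}(x) & \mathsf{Tight}\wedge\mathsf{Flag}(x)\to P(x)\\
E(x,x)\to\mathsf{Out} & \mathsf{Out}\wedge\mathsf{Root}(x)\to\mathsf{Goal}(x).
\end{array}$$

All these rules are guarded. In the short variant, they contain no constants and do not depend on $w$. We make two observations.

(A) If a model of $(\mathcal O,D)$ falsifies $\mathsf{Err}$, then it satisfies $\mathcal O_1$. If it also has $\mathsf{Pick}\subseteq V_0\cup V_1$, then it satisfies $\eta_0$. Indeed, $H_\xi$ then implies $\xi$, by induction on $\xi$.

(B) Take a model of $(\mathcal O_1\cup\{\theta\},D_1)$. Color it so that the colors in $X_i$ include $t_i$, the constants $0,1$ have color $\Sigma$, and $P(b)$ holds unless $\mathsf{spare}$ does. It then expands to a model of $(\mathcal O,D)$ in which $\mathsf{Goal}(a)$ is equivalent to $\mathsf{spare}\vee\mathsf{acc}$. To see this, interpret $\mathsf{Root},\mathsf{Flag},V_0,V_1,\mathsf{Pick}$ as in $D$, and put $E=\{(0,1),(1,0)\}$. Make $\mathsf{Err}$ false, $\mathsf{Tight}$ equivalent to $\neg\mathsf{spare}$, and $\mathsf{Out}$ and $\mathsf{Goal}(a)$ equivalent to $\mathsf{spare}\vee\mathsf{acc}$. Let $H_\xi$ be the extension of $\xi$, and let $C_\xi$ consist of the tuples $(\bar u,e)$ such that $\xi_e$ holds at $\bar u$.

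We show that $(\mathcal O,D)\models_{\mathsf{CP}}\mathsf{Goal}(a)$ iff $\mathcal M$ accepts $w$. The theorem then follows with the parameters of Section 5.4.

*Suppose that $\mathcal M$ accepts $w$*, and assume that a minimal model $\mathfrak A$ falsifies $\mathsf{Goal}(a)$. Then $\mathsf{Out}$ and $\mathsf{Err}$ are false. We first show that $\mathsf{Pick}\subseteq V_0\cup V_1$.

Otherwise take $u\in\mathsf{Pick}\setminus(V_0\cup V_1)$ and an $E$-successor $u'\in\mathsf{Pick}$ of $u$. Then $u'\notin V_0\cup V_1$, and $u'\ne u$ because $\mathsf{Out}$ is false. Both elements have color $\Sigma$, and neither is special or in $Y_1$. By Lemma 5(1), we can choose $Y\subseteq Y_1^{\mathfrak A}$ of size $n_1$ that contains all $d_j$. Its elements have color $\Sigma$ and are not special. Take the model of Lemma 5(2) for $A$ and $Y$, and complete it as follows.

- Put $X_1=Y$, $\mathsf{Pick}=\{0,1,u\}$, $E=\{(0,1),(1,0),(u,u)\}$ and $C_\eta=\{u\}$.
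- Make $\mathsf{Out}$ and $\mathsf{Goal}(a)$ true.
- Interpret every minimized predicate as $Y\cup\{0,1,u\}$ and every fixed predicate as in $\mathfrak A$.
- Let all remaining predicates that do not occur in $\mathcal O_1$ hold only as stated in $D$.

This is a model of $(\mathcal O,D)$. In particular, $H_{\eta_0}$ is not required, because $u\notin V_0\cup V_1$. No minimized predicate has gained an element and all have lost $u'$, contrary to the minimality of $\mathfrak A$.

By (A), $\mathfrak A$ thus satisfies $\eta_0$. Since $\mathsf{Out}$ is false, so are $\mathsf{spare}$ and $\mathsf{acc}$. Hence $\mathsf{Tight}$ and $P(b)$ hold. As $\mathcal M$ accepts $w$, Proposition 3(1) gives $\nu(\mathfrak A)>\bar n$. Proposition 3(2) provides a structure with the same universe and levels in which $\mathsf{spare}$ holds. Give it the colors of $\mathfrak A$, except that $b$ loses $P$. By (B), it expands to a model smaller than $\mathfrak A$, a contradiction.

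*Suppose that $\mathcal M$ rejects $w$.* By Proposition 3(2), there is a model of $(\mathcal O_1\cup\{\theta\},D_1)$ with $\nu=\bar n$ whose universe consists of the levels and the special constants. Give the color $t_i$ to $X_i$, the color $\Sigma$ to $0$ and $1$, the color $\{P\}$ to $b$, and the color $\emptyset$ to $a$. By (B) and Proposition 3(1), this expands to a model $\mathfrak A$ of $(\mathcal O,D)$ that falsifies $\mathsf{Goal}(a)$.

Suppose that $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ is a model. As $\prec$ is empty, $\mathsf{col}_{\mathfrak B}(u)\subseteq\mathsf{col}_{\mathfrak A}(u)$ for all $u$. So $P(a)$ is false in $\mathfrak B$, and therefore so is $\mathsf{Err}$. Hence $\mathfrak B\models\mathcal O_1$, and no $X_i^{\mathfrak B}$ contains a special constant. The elements of $Y_1^{\mathfrak B}$ are then non-special and have color $\Sigma$, so they lie in $X_1^{\mathfrak A}$. By Lemma 5(1), $Y_1^{\mathfrak B}=X_1^{\mathfrak A}$. An element of $\mathsf{Pick}^{\mathfrak B}$ has color $\Sigma$ and lies outside $Y_1^{\mathfrak B}\cup\{a,b\}$, so it is $0$ or $1$. By (A), $\mathfrak B\models\eta_0$.

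We show $X_i^{\mathfrak B}=X_i^{\mathfrak A}$ by induction on $i$. An element of $X_i^{\mathfrak B}$ is non-special, and its color in $\mathfrak A$ includes $t_i$. By the order of the colors, it lies in $X_j^{\mathfrak A}$ for some $j\le i$. The induction hypothesis and the disjointness of the levels in $\mathfrak B$ give $j=i$. So $X_i^{\mathfrak B}\subseteq X_i^{\mathfrak A}$, and Proposition 3(1) forces equality.

Thus $\nu(\mathfrak B)=\bar n$. Then $\mathsf{spare}$ is false in $\mathfrak B$, so $\mathsf{Tight}$ and $P(b)$ hold. Every element has kept its color, contrary to $\mathfrak B<_{\mathsf{CP}}\mathfrak A$. Hence $\mathfrak A$ is minimal. ∎

**Corollary 1.** *Let the pattern be part of the input. Circumscribed consequence in GF and circumscribed AQ-querying with constant-free guarded existential rules are Tower-complete under each of the following restrictions:*

1. *there are no preferences and no fixed predicates;*
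2. *there is a single minimized predicate, and any number of fixed ones.*

*Proof.* Membership is due to Lutz and Manière (2024). A language in Tower is decided by a deterministic machine $\mathcal M$ in fewer than $\mathsf{tower}(g(n),1)$ steps, for an elementary function $g$. On an input of length $n$, choose a pattern of the required kind with $|\Sigma|=g(n)+2$. Its height is $h=2^{|\Sigma|}\ge g(n)+2$. The short variant with $p=n+1$ has $\ell\ge\mathsf{tower}(g(n),1)$, so the reduction of Theorem 3 is correct. It takes time polynomial in $h$ and $n$, which is elementary. For consequence, translate the rules into GF and proceed as at the end of Section 5.4. ∎

## 7 Conclusion

For unary circumscription in GF, a single number determines the complexity of a pattern: the length of its longest ladder. Without preferences, each additional minimized or fixed predicate doubles this number. Under a linear preference order, an additional minimized predicate adds only $2^{|\mathsf F|}$.

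For guarded existential rules, we have matching lower bounds only when there are no preferences. The reduction of Section 5.4 forbids all colors outside a given ladder, which rules cannot do directly, so a different parameter may govern the remaining cases. Our lower bounds on combined complexity use predicates of unbounded arity, and we leave open the exact complexity for bounded arity. It would also be useful to have a closed form for the height of an arbitrary partial preference order.
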